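# Characterizing the Side Information That Makes Large Auctions Collusion-Resistant

Claude

*Autonomous unpublished manuscript*

## Abstract

What must an auctioneer know about a bidding ring in order to recover the competitive outcome? We answer this question for multi-unit auctions in which supply is proportional to the number of bidders and valuations are i.i.d. from an unknown distribution with density bounded above and below. Side information is an arbitrary public family of possible coalitions. The true coalition sees all bids and shares items and money. We attach to each family a number $\kappa$, which measures the cost per member of naming a set of bidders free of colluders. Some individually truthful and individually rational mechanism asymptotically matches collusion-free VCG in welfare, revenue and fairness, whether or not a coalition is present, if and only if $\kappa\to0$. A uniform-price clock auction achieves per-bidder loss $O(\kappa^{1/4})$. The converse shows that a coalition can disguise one market as another, and it covers discriminatory prices. As a consequence, no trained classifier is needed: if a constant fraction of the bidders do not collude, it is enough to know a class of sublinear VC dimension containing the coalition.

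## 1 Introduction

The two standard ways of selling identical items have complementary weaknesses. The Vickrey–Clarke–Groves (VCG) mechanism discovers the clearing price, but a coalition can lower that price by withholding demand (Ausubel et al., 2014). A posted price cannot be moved by the bidders, but setting it requires knowledge of demand. In a large market with a known valuation distribution, a price slightly above the clearing level rarely requires rationing, and collusion then does little harm. The difficulty arises when the auctioneer must learn the price from bidders who may be colluding.

Kudva, Dowling and Aswani (2025) proposed giving the auctioneer side information about who colludes. We determine which public side information is enough. We describe it by the family $\mathcal C$ of coalitions that it leaves possible, and we define the *panel rate* $\kappa$ of this family. Consider $m$ bidders, proportional supply, and i.i.d. valuations with an unknown density bounded above and below. We prove that the smallest per-bidder loss relative to collusion-free VCG satisfies

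$$a\min\{\kappa,1\}^6-4m^{-1/2}\ \le\ \mathtt{Loss}^*(\mathcal C)\ \le\ A\,\kappa^{1/4}.$$

The positive constants $a,A$ depend on neither $m$ nor $\mathcal C$. Hence the loss vanishes in large markets exactly when $\kappa$ does.

### 1.1 Side Information about Collusion

The closest work is that of Kudva et al. (2025), whose collusion model and uniform-price goal we adopt. Their C-PoP mechanism computes a price from the bids of predicted non-colluders and is truthful under perfect classification. Its welfare bounds under misclassification assume a known valuation distribution and a specified colluder strategy. Here the distribution is unknown and the coalition best responds. A classifier with bounded errors is one example of a family $\mathcal C$. Such families are called adversary structures in cryptography (Hirt and Maurer, 2000).

### 1.2 Mechanisms That Resist Collusion

Exact truthfulness against all coalitions with side payments essentially forces posted prices (Schummer, 2000; Goldberg and Hartline, 2005). For small coalitions, Goldberg and Hartline obtain truthfulness with high probability by random rounding, a device that we reuse. McSherry and Talwar (2007) obtain approximate truthfulness through differential privacy. Our coalitions may contain almost all bidders.

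Chen and Micali (2012) achieve efficiency without side information by giving discounts to coalitions that report themselves. Our lower bound shows that such mechanisms cannot also protect both revenue and the non-colluders. Che and Kim (2009) and Pavlov (2008) recover optimal revenue in many settings, using a known prior and private information within the coalition. Ortner et al. (2022) study statistical screens against cartels that adapt to them.

### 1.3 Spread Measures and Hidden Coalitions

The panel rate is a logarithmic form of Talagrand's (2010) fractional expectation threshold, and its dual objects are spread measures. Li (2026) used Fourier analysis of spread measures to solve Talagrand's fractional discrete convexity problem. Fang and Wang (2026) then showed that thinned spread measures are dominated by product measures, and Park and Talagrand (2026) presented a related projection inequality.

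For down-closed sets, our Lemma A.2 is a version of the Fang–Wang theorem, and its Fourier step belongs to this line of work. An auction need not be monotone in the bids, so we need a coupling that leaves every non-colluder's bid unchanged. We obtain it by adding the classical down-shifting argument (Frankl, 1983).

### 1.4 Contributions and Outline

Section 2 defines the model, the loss and the panel rate.

Section 3 proves that a coalition can hide whenever the panel rate is bounded away from zero, and that hiding is profitable. This gives the lower bound.

Section 4 presents the Panel Clock mechanism and completes the characterization. It then treats classifiers and hypothesis classes, and extends the positive result to a fixed number of item kinds.

All proofs are in the Supplementary Materials.

## 2 Auction and Bidder Model

There are $r$ identical items and a set $\mathsf M$ of $m$ unit-demand bidders. A coalition $\mathsf C\subseteq\mathsf M$ colludes, and $\mathsf N=\mathsf M\setminus\mathsf C$. Fix constants $\rho\in(0,1/2]$ and $L\ge2$. The following assumption holds everywhere except in Section 4.4.

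**Assumption 2.1.** The ratio $q=r/m$ lies in $[\rho,1-\rho]$. The valuations $V_i$ are i.i.d. from a distribution $F$ on $[0,1]$ with density between $1/L$ and $L$. The auctioneer does not know $F$. The coalition is fixed before the valuations are drawn.

We write $z_F=F^{-1}(1-q)$ for the clearing price and $V_{(r+1)}$ for the $(r+1)$-th highest valuation.

**Definition 2.1 (Side Information).** Side information is a nonempty family $\mathcal C$ of subsets of $\mathsf M$, known to everyone. The true coalition belongs to $\mathcal C\cup\{\emptyset\}$, so the auctioneer is never certain that collusion occurs.

**Definition 2.2 (Admissible Mechanism).** A mechanism maps bids $b\in[0,1]^m$, possibly at random, to payments $p_i$ and allocations $x_i\in\{0,1\}$ with $\sum_ix_i\le r$. It is *admissible* if, for each single bidder and all bids of the others, truthful bidding maximizes expected utility and makes it nonnegative.

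**Definition 2.3 (Bidder Behavior).** Non-colluders bid truthfully. The coalition knows all valuations and any randomness announced before bidding. It gives the items it wins to its highest-value members, and it maximizes their expected total value minus its total payment. We assume that a best response exists and that the coalition bids truthfully whenever doing so is optimal.

We track four quantities. Welfare $\mathtt{Wel}$ is the total value of the final holders of the items, and revenue is $\mathtt{Rev}=\sum_ip_i$. Fairness is measured by non-colluder welfare $\mathtt{NWel}=\sum_{i\in\mathsf N}V_ix_i$ and non-colluder utility $\mathtt{NUtil}=\sum_{i\in\mathsf N}(V_ix_i-p_i)$. The subscript VCG denotes their values when all $m$ bidders bid truthfully in VCG.

**Definition 2.4 (Loss).** The loss of a mechanism is the supremum of $\mathbb E[X_{\rm VCG}-X]/m$ over the four quantities $X$, the distributions $F$, the coalitions in $\mathcal C\cup\{\emptyset\}$, and their responses under Definition 2.3. The infimum of the loss over admissible mechanisms is $\mathtt{Loss}^*(\mathcal C)$.

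**Definition 2.5 (Panel Rate).** A *panel* is a subset of $\mathsf M$. The panel rate $\kappa=\kappa(\mathcal C)$ is the least $\lambda>0$ for which some probability distribution $w$ on panels satisfies

$$\sum_{S:\ S\cap\mathsf C=\emptyset}w(S)\,e^{\lambda|S|}\ \ge\ e\qquad\text{for every }\mathsf C\in\mathcal C.\tag{1}$$

If there is no such $\lambda$, then $\kappa=\infty$.

The minimum is attained by compactness, and $\kappa\ge1/m$. To interpret (1), regard $\ln(1/w(S))$ as the length of the name of $S$. If every possible coalition avoids some panel $S$ whose name has length at most $\lambda|S|-1$, then $\kappa\le\lambda$. The auctioneer need not know which panel that is.

## 3 Limits of Side Information

### 3.1 Undetectable Manipulation

Let $F_t$ have density $1-t$ on $[0,1/2)$ and $1+t$ on $[1/2,1]$. Thus $F_0$ is uniform, and $F_t$ describes a market with stronger demand.

**Proposition 3.1 (Hiding).** *Let $0<\lambda<\kappa$ and $0<t\le\tanh(\lambda/2)$. There is a distribution $\nu$ on $\mathcal C$ with*

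$$\mathbb P_{\mathsf C\sim\nu}(S\cap\mathsf C=\emptyset)\le e^{1-\lambda|S|}\quad\text{for all }S\subseteq\mathsf M,\tag{2}$$

*and a randomized bidding rule for the coalition, with the following property. Draw $\mathsf C\sim\nu$ and, independently, i.i.d. valuations from $F_t$. Conditional on an event $\mathcal E$ of probability $1/e$, the full bid vector $B$ is exactly i.i.d. from $F_0$.*

The non-colluders bid truthfully from $F_t$ throughout. Nevertheless, conditional on $\mathcal E$, the bids have the same law as in a weaker market with no collusion.

### 3.2 A Lower Bound for All Admissible Mechanisms

A mechanism that is nearly efficient in the weaker market must charge that market's lower price. The coalition can therefore secure more than its competitive utility, at the expense of the auctioneer or the non-colluders.

**Theorem 3.2 (Lower Bound).** *There is $a>0$, depending only on $\rho$, such that every family $\mathcal C$ satisfies*

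$$\mathtt{Loss}^*(\mathcal C)\ge a\min\{\kappa,1\}^6-4m^{-1/2}.$$

**Remark 3.3.** The theorem allows discriminatory prices, lotteries and subsidies. The manipulation uses only ordinary bids, so the bound also holds if colluders may send further messages, such as a report of their membership.

## 4 Panel Clock Mechanism

### 4.1 Mechanism Design

Suppose $\kappa\le1$, and let $w$ satisfy (1) with $\lambda=\kappa$. Define the *weight* of a panel by

$$\omega(S)=w(S)\,e^{\kappa|S|}\,\mathbf 1\{|S|\ge1/(2\kappa)\}.$$

The mechanism is a clock auction (Milgrom and Segal, 2020). It raises the price while demand is too high, either in the whole market or on panels of substantial total weight.

> **Algorithm 1: Panel Clock**
>
> 1. Set $\delta=\kappa^{1/4}$. Draw $\xi$ uniformly from $[0,\delta)$ and announce it.
> 2. At a price $z$, let $\mathsf W(z)=\{i:b_i>z\}$. Call a panel $S$ *crowded* if $|S\cap\mathsf W(z)|\ge q|S|$.
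> 3. Go through $z=\xi,\xi+\delta,\xi+2\delta,\dots$. Stop when $|\mathsf W(z)|\le r$ and the crowded panels have total weight less than $1/2$.
> 4. Sell one item at price $z$ to each bidder in $\mathsf W(z)$.

Below the clearing price, the colluder-free panels keep the clock running whatever the coalition does. Above it, a weighted union bound shows that truthful bids rarely delay the stop, as in Occam's razor (Blumer et al., 1987). The coalition is left with a narrow interval of influence, which the random grid usually skips.

### 4.2 Truthfulness and the Characterization

**Theorem 4.1 (Panel Clock Truthfulness).** *Let $\kappa\le1$. For every $\xi$, Panel Clock is dominant-strategy truthful and individually rational for each single bidder. For every $F$ and $\mathsf C\in\mathcal C$, with probability at least $1-9L\kappa^{1/4}$, no bids of $\mathsf C$ can lower the price, and truthful bidding is optimal for $\mathsf C$ and for each of its subsets.*

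**Theorem 4.2 (Characterization).** *There is $A$, depending only on $L$, such that $\mathtt{Loss}^*(\mathcal C)\le A\kappa^{1/4}$ for every $\mathcal C$. When $\kappa\le1$, Panel Clock achieves this bound. Consequently, along any sequence of markets satisfying Assumption 2.1 with $m\to\infty$,*

$$\mathtt{Loss}^*(\mathcal C_m)\to0\quad\Longleftrightarrow\quad\kappa(\mathcal C_m)\to0.$$

Thus, whenever any admissible mechanism has vanishing loss, a uniform-price clock auction does too.

### 4.3 Panel Clock with Misclassified Bidders

A classifier *clears* the bidders that it predicts to be non-colluders. A false negative is a cleared colluder, and a false positive is a non-colluder who is not cleared.

**Proposition 4.3 (A List of Classifiers).** *Suppose each of $K$ classifiers clears at least $\hat n$ bidders. Suppose also that, for every $\mathsf C\in\mathcal C$, one of them has at most $f<\hat n$ false negatives. Then*

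$$\kappa\le\frac{2(f+1+\ln K)}{\hat n-f}.$$

**Corollary 4.4 (One Classifier).** *Suppose a classifier clears exactly $\hat n$ bidders. Let $\mathcal C$ consist of all coalitions for which it has at most $f<\hat n$ false negatives and at most $g$ false positives. For every $g\ge0$,*

$$\frac{f+1}{\hat n}\le\kappa\le\frac{2(f+1)}{\hat n-f}.$$

*Hence the optimal loss vanishes if and only if $(f+1)/\hat n\to0$.*

False positives therefore matter only through the number of bidders left cleared. Kudva et al. (2025) found false negatives to be the less harmful error for welfare and non-colluder welfare when $F$ is known. When $F$ is unknown and revenue also counts, the ranking reverses.

**Corollary 4.5 (An Untrained Classifier).** *Let $\mathcal H$ be a class of subsets of $\mathsf M$ with VC dimension $d\ge1$. Suppose every $\mathsf C\in\mathcal C$ has at most $(1-\beta)m$ members and differs from some set in $\mathcal H$ on at most $f<\beta m/2$ bidders. Then*

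$$\kappa\le\frac{2\bigl(f+1+d\ln(em/d)\bigr)}{\beta m-2f}.$$

*For fixed $\beta>0$, the loss of Panel Clock vanishes whenever $d=o(m)$ and $f=o(m)$.*

For example, place the bidders on a circle and let the coalition be any arc containing at most 99% of them. By averaging, every fixed set of bidders lies about 99% inside some possible coalition, so no single set can be trusted. Yet the loss vanishes.

### 4.4 A Variant for Heterogeneous Items

Suppose there are $k$ kinds of items, with $r_\ell\ge\rho m$ copies of kind $\ell$. Each bidder uses at most one copy of each kind and has a valuation $v:2^{[k]}\to[0,1]$ with $v(\emptyset)=0$. Complements are allowed. Valuations are drawn i.i.d., after the coalition is fixed, from an unknown distribution under which $v(T)-v(T')$ has density at most $L$ for all $T\ne T'$.

**Theorem 4.6.** *There is $A'$, depending only on $k,\rho,L$, for which the following holds with $\gamma=A'\kappa^{1/(3k+6)}$. For every $\mathcal C$, there is a mechanism with one price per kind that is truthful and individually rational for single bidders. For every distribution as above and every $\mathsf C\in\mathcal C\cup\{\emptyset\}$, with probability at least $1-\gamma$:*

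1. *Truthful bidding is optimal for $\mathsf C$.*
2. *Every bidder receives a favorite bundle at the chosen prices.*
3. *The unsold items are worth at most $\gamma m$ at these prices, and welfare is within $\gamma m$ of the optimum.*

## 5 Conclusion

For large auctions under Assumption 2.1, one number decides whether public side information can restore the competitive outcome. When it can, a uniform-price clock auction suffices. When it cannot, the coalition can imitate a weaker market well enough to defeat every admissible mechanism.

The criterion is exact, but the exponents in the two finite-market bounds differ. Coalition truthfulness holds with high probability rather than always. For general families the weights may have exponential support, and we make no claim of computational efficiency.

# Supplementary Materials

## A Additional Results

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990). It states that the empirical distribution function $\widehat F$ of $n$ i.i.d. samples from $F$ satisfies $\mathbb P(\sup|\widehat F-F|>h)\le2e^{-2nh^2}$.

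For the $m$ valuations, put $\Delta=\sup|\widehat F-F|$. Integrating the tail and using $\widehat F(V_{(r+1)})=1-q$ gives

$$\mathbb E\Delta\le2m^{-1/2},\qquad|V_{(r+1)}-z_F|\le L\Delta.\tag{3}$$

### A.1 Panel Weights

**Lemma A.1.** *Let $\kappa\le1$.*

1. *For each $\mathsf C\in\mathcal C\cup\{\emptyset\}$, the panels disjoint from $\mathsf C$ have total weight greater than $1$.*
2. *Let $(I_i)_{i\in\mathsf M}$ be i.i.d. indicators with mean $\sigma$, and let $s\ge\sqrt{\kappa/2}$. The panels on which their average is at least $\sigma+s$ have expected total weight at most $2e^{-s^2/\kappa}$. The same holds for averages at most $\sigma-s$.*

*Proof.* Panels with $|S|<1/(2\kappa)$ contribute at most $\sqrt e$ to (1), and $e-\sqrt e>1$. For the second part, Hoeffding's inequality bounds the expected weight by

$$\sum_{|S|\ge1/(2\kappa)}w(S)\,e^{-(2s^2-\kappa)|S|}\le e^{1/2-s^2/\kappa}.\qquad\blacksquare$$

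### A.2 A Projection Inequality

Let $\mu_t$ be the product measure, on a Boolean cube of any dimension, under which each coordinate equals $1$ with probability $(1+t)/2$. Write $\mathcal B|_H$ for the projection of $\mathcal B\subseteq\{0,1\}^{\mathsf M}$ onto the coordinates in $H$.

**Lemma A.2.** *Let $0<t<1$ and $\theta=(1-t)/(1+t)$. Suppose a random set $H\subseteq\mathsf M$ satisfies $\mathbb P(S\subseteq H)\le K\theta^{|S|}$ for all $S$. Then every $\mathcal B\subseteq\{0,1\}^{\mathsf M}$ satisfies*

$$\mathbb E\,\mu_t(\mathcal B|_H)\ge\mu_0(\mathcal B)/K.$$

*Proof.* **Step 1: reduction to down-closed sets.** Fix a coordinate $i$, and let $\mathcal B_0,\mathcal B_1$ be the sections of $\mathcal B$ where that coordinate is $0$ and $1$. Replace them by $\mathcal B_0\cup\mathcal B_1$ and $\mathcal B_0\cap\mathcal B_1$, respectively. This preserves $\mu_0(\mathcal B)$, and it preserves $\mathcal B|_H$ when $i\notin H$.

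When $i\in H$, let $R_0,R_1$ be the old sections of $\mathcal B|_H$. The new sections are $R_0\cup R_1$ and a subset of $R_0\cap R_1$. So the change in $\mu_t(\mathcal B|_H)$ is at most

$$\Bigl(\frac{1-t}2-\frac{1+t}2\Bigr)\mu_t(R_1\setminus R_0)\le0.$$

Each replacement that changes $\mathcal B$ reduces the total number of ones in its elements. Repetition therefore ends at a down-closed set, and we may assume that $\mathcal B$ is down-closed.

**Step 2: an interpolating function.** Let $\hat g(S)$ be the Fourier–Walsh coefficients of $g$ under $\mu_0$. Define a Hilbert norm by $\|g\|^2=\sum_S\theta^{|S|}\hat g(S)^2$. We claim that for each down-closed $\mathcal D\subseteq\{0,1\}^n$, some real function $g$ equals $1$ on $\mathcal D$ and has $\|g\|^2\le\mu_t(\mathcal D)$.

For $n=0$, take the indicator of $\mathcal D$. For $n\ge1$, the sections along the last coordinate are down-closed and satisfy $\mathcal D_1\subseteq\mathcal D_0$. Let $h_j$ be the function of least norm that equals $1$ on $\mathcal D_j$. By induction, $\|h_j\|^2\le\mu_t(\mathcal D_j)$.

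The difference $u=h_0-h_1$ vanishes on $\mathcal D_1$, so minimality makes $h_1$ orthogonal to $u$. In particular, $\|u\|^2=\|h_0\|^2-\|h_1\|^2$. Define $g$ by its sections $g_0=h_1+u$ and $g_1=h_1-tu$. Then $g=1$ on $\mathcal D$, and

$$\begin{aligned}\|g\|^2&=\Bigl\|\frac{g_0+g_1}2\Bigr\|^2+\theta\Bigl\|\frac{g_0-g_1}2\Bigr\|^2=\|h_1\|^2+\frac{(1-t)^2+\theta(1+t)^2}4\|u\|^2\\&=\frac{1+t}2\|h_1\|^2+\frac{1-t}2\|h_0\|^2\le\mu_t(\mathcal D).\end{aligned}$$

**Step 3: averaging.** Let $f$ be the indicator of $\mathcal B$. Let $g_H$ be the function from Step 2 for the down-closed set $\mathcal B|_H$, viewed as a function on the full cube. Since $g_H=1$ on $\mathcal B$, we have $\mu_0(\mathcal B)=\sum_{S\subseteq H}\hat f(S)\hat g_H(S)$ for every $H$. Average over $H$, and apply Cauchy–Schwarz and Parseval:

$$\mu_0(\mathcal B)^2\le\Bigl(\sum_S\mathbb P(S\subseteq H)\,\theta^{-|S|}\hat f(S)^2\Bigr)\mathbb E\|g_H\|^2\le K\mu_0(\mathcal B)\,\mathbb E\,\mu_t(\mathcal B|_H).\qquad\blacksquare$$

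## B Missing Proofs

### B.1 Proof of Proposition 3.1

Since $\lambda<\kappa$, no $w$ satisfies (1). The minimax theorem, applied to the matrix $e^{\lambda|S|}\mathbf 1\{S\cap\mathsf C=\emptyset\}$, gives $\nu$ satisfying (2). The bound on $t$ means that $e^{-\lambda}\le(1-t)/(1+t)$. Hence Lemma A.2 applies to $H=\mathsf N$ with $K=e$.

Consider the following transportation problem. Each pair $(\mathsf C,x)$ with $x\in\{0,1\}^{\mathsf M}$ has supply $\nu(\mathsf C)\mu_t(x)$. Each $y\in\{0,1\}^{\mathsf M}$ has demand $\mu_0(y)/e$. The pair $(\mathsf C,x)$ may supply $y$ if $x$ and $y$ agree outside $\mathsf C$.

The supply available to a set $\mathcal B$ of demand points is $\mathbb E\mu_t(\mathcal B|_{\mathsf N})\ge\mu_0(\mathcal B)/e$. By the max-flow min-cut theorem, all demands can be met. The flow defines a random vector $Y$ and an event $\mathcal E$ of probability $1/e$, jointly with $(\mathsf C,X)\sim\nu\otimes\mu_t$. Conditional on $\mathcal E$, the vector $Y$ is uniform and agrees with $X$ on $\mathsf N$. Off $\mathcal E$, set $Y=X$.

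Let $U_i$ be i.i.d. uniform on $[0,1]$ and independent of everything above. Put $V_i=(X_i+U_i)/2$ and $B_i=(Y_i+U_i)/2$. Then $V$ is i.i.d. from $F_t$ and independent of $\mathsf C$, and $B_i=V_i$ on $\mathsf N$. Conditional on $\mathcal E$, the vector $B$ is i.i.d. from $F_0$. The coalition implements the rule by reading $X$ and $U$ from $V$ and sampling $(Y,\mathbf 1_{\mathcal E})$ given $(\mathsf C,X)$. $\blacksquare$

### B.2 Proof of Theorem 3.2

Take an admissible mechanism with loss $\varepsilon$, and set

$$\varepsilon_1=\varepsilon+4m^{-1/2},\qquad\lambda=\tfrac12\min\{\kappa,1\},\qquad\alpha=\lambda/8,\qquad t=\rho^2\alpha^2/256.$$

We must show that $\varepsilon_1\ge a'\lambda^6$ for some $a'>0$ depending only on $\rho$. This is immediate if $\varepsilon_1>1$ or $t^2m<3$, so assume neither holds.

Both $F_0$ and $F_t$ have densities in $[1/2,2]$. For each of them, (3) gives $\mathbb E|V_{(r+1)}-z_F|\le4m^{-1/2}$.

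**Step 1: on truthful bids, the mechanism resembles a posted price.** Fix $F\in\{F_0,F_t\}$ and write $z=z_F$. Let $\bar x_i,\bar p_i$ be the expected allocation and payment, and put $d_i(b)=|\bar x_i(b)-\mathbf 1\{b_i>z\}|$. Feasibility gives

$$\sum_iV_i\bar x_i(V)\le rz+\sum_i(V_i-z)_+-\sum_i|V_i-z|\,d_i(V).$$

The sum of the first two terms on the right is $m$-Lipschitz in $z$, and it equals $\mathtt{Wel}_{\rm VCG}$ at $z=V_{(r+1)}$. The welfare guarantee for the empty coalition therefore yields $\mathbb E\sum_i|V_i-z|d_i(V)\le\varepsilon_1m$. Splitting according to whether $|V_i-z|<\sqrt{\varepsilon_1}/2$ gives

$$\mathbb E\sum_id_i(V)\le4\sqrt{\varepsilon_1}\,m.$$

Myerson's (1981) payment identity and individual rationality imply

$$\bar p_i(b)\le b_i\bar x_i(b)-\int_0^{b_i}\bar x_i(s,b_{-i})\,ds\le z\mathbf 1\{b_i>z\}+d_i(b)+\int_0^1d_i(s,b_{-i})\,ds.$$

Define $R_F(b)=\sum_i\bigl(2d_i(b)+\int_0^1d_i(s,b_{-i})\,ds\bigr)\ge0$. Since the density is at least $1/2$, we have $\mathbb ER_F\le16\sqrt{\varepsilon_1}\,m$ when the bids are i.i.d. from $F$.

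Let $\varphi(j)$ be the sum of the $j$ highest true valuations in $\mathsf C$. This function is $1$-Lipschitz. So at any bid vector $b$ in which exactly $j$ colluders bid above $z_F$, the coalition's expected utility is at least

$$\varphi(j)-jz_F-R_F(b).\tag{4}$$

**Step 2: a typical hiding event.** Apply Proposition 3.1, which is allowed because $t\le\lambda/4\le\tanh(\lambda/2)$. Let $c=|\mathsf C|$. Averaging (2) over a uniformly random $S$ gives

$$\mathbb E2^{-c}\le e\Bigl(\frac{1+e^{-\lambda}}2\Bigr)^m\le e^{1-2\alpha m}.$$

Hence $\mathbb P(c<\alpha m)\le e^{1-\alpha m}<0.005$, since $\alpha m\ge tm\ge3/t$.

Let $\mathcal E'$ be the part of $\mathcal E$ on which $c\ge\alpha m$ and the following holds. In each of the samples $(V_i)_{i\in\mathsf C}$, $(V_i)_{i\in\mathsf N}$ and $(B_i)_{i\in\mathsf M}$, the number of entries above every threshold is within $tm$ of its mean under $F_t$, $F_t$ and $F_0$, respectively.

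By DKW, each sample fails with probability at most $2e^{-2t^2m}<0.005$. Here we condition on $\mathsf C$ for the first two samples and on $\mathcal E$ for the third. Thus $\mathbb P(\mathcal E')\ge1/e-0.02\ge1/3$.

**Step 3: the gain from hiding.** Write $z_0=1-q$ and $z_1=z_{F_t}$. Since $F_t(z)=z-t\min\{z,1-z\}$, we have $z_1-z_0\ge t\rho/2$.

Let $j_0$ count the colluders with $B_i>z_0$, and let $j_1$ count those with $V_i>z_1$. Put

$$G=\sum_{i\in\mathsf C}(V_i-z_1)_+=\varphi(j_1)-j_1z_1.$$

On $\mathcal E'$, we have $|j_1-qc|\le tm$. Subtracting the count on $\mathsf N$ from the count on $\mathsf M$ gives $|j_0-qc|\le3tm$. In particular, $j_0\ge\rho\alpha m/2$.

There are at most $4tm$ ranks $j$ with $\min\{j_0,j_1\}<j\le\max\{j_0,j_1\}$. For each of them, the $j$-th highest valuation $y$ in $\mathsf C$ satisfies $|c(1-F_t(y))-qc|\le4tm$, so $|y-z_1|\le8t/\alpha$. It follows that $\varphi(j_0)-j_0z_1\ge G-32t^2m/\alpha$. On $\mathcal E'$, therefore,

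$$\varphi(j_0)-j_0z_0\ge G+\frac{t\rho^2\alpha m}4-\frac{32t^2m}\alpha=G+\frac{t\rho^2\alpha m}8.$$

The coalition can submit its coordinates of $B$ on $\mathcal E'$ and bid truthfully otherwise. Apply (4) with $F_0$ in the first case and with $F_t$ in the second. Since $B$ is i.i.d. from $F_0$ given $\mathcal E$, each error term has expectation at most $16\sqrt{\varepsilon_1}\,m$. The best-response utility $u_{\mathsf C}$ thus satisfies

$$\mathbb Eu_{\mathsf C}\ge\mathbb EG+t\rho^2\alpha m/24-32\sqrt{\varepsilon_1}\,m.\tag{5}$$

**Step 4: accounting.** We always have $u_{\mathsf C}=\mathtt{Wel}-\mathtt{Rev}-\mathtt{NUtil}$ and $\mathtt{Wel}\le\mathtt{Wel}_{\rm VCG}$. Given $\mathsf C$, the valuations are i.i.d. from $F_t$, so the guarantees for revenue and non-colluder utility apply. They give

$$\mathbb Eu_{\mathsf C}\le\mathbb E\sum_{i\in\mathsf C}(V_i-V_{(r+1)})_++2\varepsilon m\le\mathbb EG+2\varepsilon_1m.$$

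Comparison with (5) yields $34\sqrt{\varepsilon_1}\ge\rho^4\alpha^3/6144$. Squaring completes the proof. $\blacksquare$

### B.3 Proof of Theorem 4.1

**Single bidders.** Fix $\xi$ and $b_{-i}$. Let $z^i$ be the stopping price when bidder $i$ is kept in $\mathsf W(z)$ at every price, with $z^i=\infty$ if the clock would never stop. If $b_i>z^i$, then $i$ wins and pays $z^i$. Otherwise the clock cannot stop while $i$ is active, so $i$ loses. Thus $i$ faces a take-it-or-leave-it price that does not depend on $b_i$.

**The coalition.** Let $\tau(b)\in[0,1]$ be the least real $z\ge0$ at which the stopping condition holds. The condition persists at higher prices, and $\tau$ is nondecreasing in every bid. The sale price is the first grid point at or above $\tau(b)$. Put $\tau^+=\tau(V)$, and let $\tau^-\le\tau^+$ be the value of $\tau$ when all colluders bid zero.

Fix $h>0$ and let $s=h/L$. If $\tau^+>z_F+h$, then $z_F+h<1$ and the stopping condition fails there. Each valuation exceeds that price with probability at most $q-s$. Hoeffding's inequality, Lemma A.1(2) and Markov's inequality give

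$$\mathbb P(\tau^+>z_F+h)\le e^{-2ms^2}+4e^{-s^2/\kappa}\le5e^{-s^2/\kappa}.$$

If $\tau^-\le z_F-h$, then at that price the uncrowded panels inside $\mathsf N$ have weight above $1/2$, by Lemma A.1(1). Each valuation exceeds that price with probability at least $q+s$. Hence

$$\mathbb P(\tau^-\le z_F-h)\le4e^{-s^2/\kappa}.$$

Both bounds hold trivially when $s^2<\kappa/2$. Integrating over $h$ gives

$$\mathbb E(\tau^+-z_F)_+\le5L\sqrt\kappa,\qquad\mathbb E(z_F-\tau^-)_+\le4L\sqrt\kappa.\tag{6}$$

The offset $\xi$ is independent of $\tau^\pm$. So $[\tau^-,\tau^+)$ contains a grid point with probability at most $9L\sqrt\kappa/\delta=9L\kappa^{1/4}$.

When it contains none, every choice of colluder bids gives a price at least the truthful price $P$. Any subset $\mathsf C'\subseteq\mathsf C$ then earns at most $\sum_{i\in\mathsf C'}(V_i-P)_+$, however it redistributes its items. Truthful bidding earns exactly this amount. $\blacksquare$

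### B.4 Proof of Theorem 4.2

If $\kappa>1$, selling nothing has loss at most $1$. So let $\kappa\le1$. Given $\xi$, Panel Clock has finitely many outcomes, so best responses exist. By Theorem 4.1, all bids are truthful except on an event of probability at most $9L\kappa^{1/4}$. On that event, each of the four shortfalls is at most $m$.

Under truthful bids, the price $P$ satisfies $V_{(r+1)}\le P\le\tau^++\delta$, and the winners are a subset of the VCG winners. The number of unsold items is

$$m\bigl(\widehat F(P)-(1-q)\bigr)\le m\bigl(L(P-z_F)_++\Delta\bigr).$$

This number bounds the shortfalls in welfare, non-colluder welfare and revenue. The shortfall in non-colluder utility is at most

$$r(P-V_{(r+1)})\le m\bigl((P-z_F)_++L\Delta\bigr).$$

By (6), $\mathbb E(P-z_F)_+\le\kappa^{1/4}+5L\sqrt\kappa$. By (3) and $\kappa\ge1/m$, we have $\mathbb E\Delta\le2\sqrt\kappa$. This proves the upper bound. The equivalence follows from it and Theorem 3.2. $\blacksquare$

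### B.5 Proofs of Proposition 4.3 and Its Corollaries

**Proposition 4.3.** Let $w$ choose a classifier uniformly, and then a uniformly random subset of the bidders that it clears. The left side of (1) is at least

$$K^{-1}2^{-f}\Bigl(\frac{1+e^\lambda}2\Bigr)^{\hat n-f}\ge\exp\Bigl(\frac{\lambda(\hat n-f)}2-f-\ln K\Bigr).$$

The right side equals $e$ at the stated value of $\lambda$.

**Corollary 4.4.** The upper bound is the case $K=1$. For the lower bound, let $\mathsf C$ consist of all uncleared bidders and $f$ uniformly chosen cleared bidders. This coalition belongs to $\mathcal C$ for every $g$.

A panel $S$ can avoid $\mathsf C$ only if all its members are cleared, and it then does so with probability at most $e^{-f|S|/\hat n}$. If $\lambda<(f+1)/\hat n$, it follows that $e^{\lambda|S|}\mathbb P(S\cap\mathsf C=\emptyset)<e$ for all $S$. Averaging over $\mathsf C$ shows that no $w$ satisfies (1).

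**Corollary 4.5.** The Sauer–Shelah lemma gives $|\mathcal H|\le(em/d)^d$. Regard each set in $\mathcal H$ as a classifier that clears its complement. Apply Proposition 4.3 to those that clear at least $\beta m-f$ bidders. $\blacksquare$

### B.6 Proof of Theorem 4.6

By enlarging $A'$, we may assume that $\kappa$ is small in terms of $k,\rho,L$. Put $\eta=\kappa^{1/(3k+6)}$, $s=\kappa^{1/3}=\eta^{k+2}$ and $q_\ell=r_\ell/m$. Let $\mathcal P=([0,1]\cap\eta\mathbb Z)^k$.

For each price vector $z\in\mathcal P$ and kind $\ell$, consider the indicator that a bidder's reported favorite bundle at $z$ contains $\ell$, with ties broken in a fixed order. There are $J\le k(2/\eta)^k$ such statistics. For any price vector $z$, let $D_\ell(z)$ be the mean of this indicator under truthful bidding.

**The mechanism.** Draw $\xi$ uniformly from $[0,\eta)$ and define $\Pi(b)$ as follows.

1. Call a panel *discordant* if its average of some statistic differs from the market average by more than $4s$. If the discordant panels have total weight at least $1/2$, set $\Pi(b)=\bot$.
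2. Otherwise, round each market average up to $\xi+\eta\mathbb Z$, obtaining $\widehat D_\ell(z)$. Among the $z\in\mathcal P$ with $\widehat D_\ell(z)\le q_\ell$ for all $\ell$, let $\Pi(b)$ be the lexicographically first minimizer of $\sum_\ell z_\ell(q_\ell-\widehat D_\ell(z))$. If there is no such $z$, set $\Pi(b)=\bot$.

Bidder $i$ is served if and only if $\Pi(\cdot,b_{-i})$ is constant and different from $\bot$. A served bidder buys the reported favorite bundle at prices $\Pi(b)$. The offer to $i$ does not depend on $b_i$, which gives truthfulness and individual rationality. The constraints $\widehat D_\ell\le q_\ell$ give feasibility.

**A good event.** Consider the event that, under truthful bids:

- every market average is within $s$ of its mean;
- the panels with some average more than $s$ from its mean have total weight below $1/2$;
- no mean is within $5s$ of $\xi+\eta\mathbb Z$.

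By Hoeffding's inequality, Lemma A.1(2) and Markov's inequality, this event fails with probability at most $10Je^{-s^2/\kappa}+10Js/\eta=O(\eta)$. Assume from now on that it holds. Any market average within $5s$ of its mean then rounds to the same value as that mean. In particular, $D_\ell\le\widehat D_\ell\le D_\ell+\eta$.

**Approximate clearing.** Put $\Lambda=4^kkL+1$. Changing every price by at most $\eta$ alters the favorite bundle only if some difference $v(T)-v(T')$ lies in a given interval of length at most $k\eta$. So it changes each $D_\ell$ by at most $(\Lambda-1)\eta$.

Let $z^\circ$ minimize, over $z\ge0$, the convex function

$$\mathbb E\max_T\bigl(v(T)-z(T)\bigr)+\sum_\ell z_\ell(q_\ell-\Lambda\eta),$$

where $z(T)=\sum_{\ell\in T}z_\ell$. A minimizer exists because $\Lambda\eta<\rho$. Ties have probability zero, so the partial derivatives are $q_\ell-\Lambda\eta-D_\ell(z)$. Hence $D_\ell(z^\circ)\le q_\ell-\Lambda\eta$, with equality when $z^\circ_\ell>0$. Demand for a kind vanishes when its price exceeds $1$, so $z^\circ\in[0,1]^k$.

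Rounding $z^\circ$ down to $\mathcal P$ gives a feasible point in Step 2 with objective at most $2k\Lambda\eta$. Thus Step 2 selects a price vector $z^*$, and the items not demanded at $z^*$ are worth at most $(2\Lambda+1)k\eta m$.

**Deviations.** Changing one truthful bid moves the market averages, and the averages on panels of positive weight, by at most $2\kappa\le s$. The discordant weight stays below $1/2$, and the rounded values do not change. So under truthful bidding every bidder is served at $z^*$.

Now take any colluder bids with $\Pi\ne\bot$. By Lemma A.1(1), some panel inside $\mathsf N$ is not discordant and has all its averages within $s$ of their means. Every market average is therefore within $5s$ of its mean, and $\Pi=z^*$. The coalition can buy only at $z^*$, so it earns at most $\sum_{i\in\mathsf C}\max_T(v_i(T)-z^*(T))$. Truthful bidding attains this amount.

Finally, every feasible allocation has welfare at most

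$$\sum_i\max_T\bigl(v_i(T)-z^*(T)\bigr)+\sum_\ell z^*_\ell r_\ell.$$

This equals the mechanism's welfare plus the value of the unsold items at $z^*$, which completes the proof. $\blacksquare$
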